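# Power Laws in Random Walk Models of Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random walk models of Bloem-Reddy and Orbanz grow a multigraph by attaching new vertices and by joining the two ends of a random walk. For walks started at a degree-biased vertex, a Yule–Simon degree distribution is known under a condition on return probabilities. We show that this condition holds only if the walk length is always odd. For Poisson lengths, both the condition and the Yule–Simon limit fail. We then prove a power law, with the exact exponent, for every walk length distribution. In an explicit parameter range, we also show that the degree frequencies converge almost surely. For walks started at a uniform vertex, it was left open whether the walk by itself generates heavy tails. We prove polynomial tail bounds for all nondegenerate Poisson lengths, and for all bounded lengths that can exceed one.

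## 1. Introduction

We study the degrees in a growing network whose new edges depend on the paths already present. The model, due to Bloem-Reddy and Orbanz [4], starts from one edge. Each step picks a vertex $V$ and performs one of two operations:

- With probability $\alpha$, it gives $V$ a new neighbor.
- With probability $1-\alpha$, it runs a random walk of random length from $V$, and adds an edge between the two ends.

In the *size-biased* model, $V$ is picked proportionally to degree. In the *uniform* model, it is picked uniformly.

*Background.* The main result on the degree distribution, Theorem 3.3 of [4], concerns the size-biased model. It assumes that the walk returns to its starting point with vanishing probability, and concludes that the degree frequencies converge to a Yule–Simon law. Simulations reported in [4] suggested that the assumption holds for Poisson walk lengths, the standard choice. Two of the questions left open there are which length distributions satisfy the assumption, and whether the uniform model has a power law.

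Both questions are difficult because degree counts do not satisfy a closed system of equations. In the size-biased model, a returning walk raises one degree by two, and the probability of this event depends on the surrounding graph. In the uniform model, even the expected increment of a degree depends on the surrounding graph.

*Article overview.* Section 2 fixes notation, and Section 3 states the results:

- The size-biased model has a power law for every $\alpha$ and every length distribution, with no moment assumption. Its tail is within universal constants of the Yule–Simon tail, almost up to the maximum degree. Every limit of the time-averaged frequencies is asymptotic to a multiple of the Yule–Simon law (Theorem 3.1).
- The assumption of [4] holds if and only if the length is almost surely odd. For $\alpha<1$, the same is true of the Yule–Simon limit (Proposition 3.2).
- If the mean walk length is below an explicit threshold, the frequencies converge without averaging, at a polynomial rate (Theorem 3.3).
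- The uniform model has polynomial tails if $\alpha<1$, the length can exceed one, and the length has Poisson-type tails. The first two conditions are necessary (Theorem 3.4).

Section 4 describes what remains unproved. All proofs are in Appendix A.

## 2. Random walk multigraphs: Definition

Graphs may have loops and multiple edges. Each edge consists of two **half-edges**, and $\deg(v)$ counts the half-edges at $v$, so a loop counts twice. A **simple random walk** leaves its current vertex through a uniformly chosen half-edge. We write $T$ for its transition matrix.

> **Algorithm 1** (Bloem-Reddy and Orbanz [4]). The parameters are $\alpha\in(0,1]$ and a law $P$ on $\{0,1,2,\dots\}$. Let $G_1$ be one edge with two distinct ends. Given $G_t$, construct $G_{t+1}$ as follows.
>
> 1. Pick a vertex $V$ of $G_t$.
> 2. With probability $\alpha$, join $V$ to a new vertex.
> 3. Otherwise, sample $K\sim P$, run a simple random walk of $K$ steps from $V$, and join $V$ to its endpoint.

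The law of $(G_t)$ is $\mathbf{RW}_{\rm SB}(\alpha,P)$ if $V=v$ with probability $\deg(v)/2t$, and $\mathbf{RW}_{\rm U}(\alpha,P)$ if $V$ is uniform. The law of one plus a Poisson variable of mean $\lambda$ is denoted $\mathrm{Poisson}_+(\lambda)$. We call $P$ **odd** if it is concentrated on the odd integers.

The graph $G_t$ has $t$ edges and $N_t$ vertices, and $N_t/t\to\alpha$ almost surely. Let $\mathcal V_{d,t}$ be its set of vertices of degree $d$, and put
$$m_{d,t}=|\mathcal V_{d,t}|,\qquad \bar m_{d,t}=\sum_{j\ge d}m_{j,t}.$$
The endpoint of the walk has transition matrix $Q=\sum_kP(k)T^k$. The **return probability** of $v$ is $r(v)=Q(v,v)$, and $\ell_{d,t}=\sum_{v\in\mathcal V_{d,t}}r(v)$.

## 3. Asymptotic degree properties

Set $\rho=2/(2-\alpha)$. The **Yule–Simon distribution** and its tail are
$$p_d=\rho\,\frac{\Gamma(d)\Gamma(1+\rho)}{\Gamma(d+1+\rho)}\asymp d^{-1-\rho},\qquad \bar p_d=\sum_{j\ge d}p_j=\frac{\Gamma(d)\Gamma(1+\rho)}{\Gamma(d+\rho)}\asymp d^{-\rho}.$$
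Theorem 3.3 of [4] states that $m_{d,t}/\alpha t\to p_d$ in probability under $\mathbf{RW}_{\rm SB}(\alpha,P)$, provided that
$$\ell_{d,t}/m_{d,t}\to0\quad\text{as }t\to\infty,\text{ for every }d. \tag{1}$$

### 3.1. Power laws for size-biased models

Our main result dispenses with (1). Its second part uses the **time-averaged frequencies**
$$q_{d,t}=\frac1{\log t}\sum_{s\le t}\frac1s\cdot\frac{m_{d,s}}{\alpha s}.$$
A **limit point** is a coordinatewise limit of $(q_{d,t})_{d\ge1}$ along a sequence $t\to\infty$. Limit points always exist. If the frequencies $m_{d,t}/\alpha t$ converge, their limit is the only one.

**Theorem 3.1 (Degree distribution).** *Let $(G_t)$ have law $\mathbf{RW}_{\rm SB}(\alpha,P)$, for any $\alpha\in(0,1]$ and any $P$. The following hold almost surely.*

*(i) The maximum degree is $O(t^{1/\rho}\log t)$, and for all large $t$,*
$$\frac18\,\bar p_d\le\frac{\bar m_{d,t}}{\alpha t}\le9\,\bar p_d\qquad\text{for all }1\le d\le t^{1/\rho}(\log t)^{-2/(\rho-1)}.$$

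*(ii) Every limit point $q$ is a probability distribution and follows a power law with exponent $1+\rho$. More precisely,*
$$c(q):=\lim_{d\to\infty}q_d/p_d\quad\text{exists, and}\quad1\le c(q)<1.18 .$$

Equation (10) expresses $c(q)$ in terms of return probabilities.

### 3.2. Relation to the Yule–Simon distribution

The next result determines when (1) holds, and when its conclusion does.

**Proposition 3.2.** *Let $(G_t)$ have law $\mathbf{RW}_{\rm SB}(\alpha,P)$. The following hold almost surely.*

*(i) Condition (1) holds if $P$ is odd. Otherwise, $\liminf_t\ell_{1,t}/m_{1,t}>0$.*

*(ii) If $\alpha=1$ or $P$ is odd, then $\sup_d|m_{d,t}-\alpha tp_d|=O(t^{1/\rho}\log t)$.*

*(iii) In all other cases, $\liminf_t m_{1,t}/\alpha t>p_1$, and every limit point has $c(q)>1$.*

In particular, the Yule–Simon law is not the limit for $\mathrm{Poisson}_+(\lambda)$ lengths, whenever $\lambda>0$ and $\alpha<1$. These graphs have more leaves than it predicts, and a larger tail constant.

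### 3.3. Convergence of degree frequencies

Time averaging is unnecessary if the walks are not too long on average.

**Theorem 3.3 (Convergence).** *Let $(G_t)$ have law $\mathbf{RW}_{\rm SB}(\alpha,P)$ with $\alpha<1$, and suppose that*
$$\gamma:=1-\tfrac12\bigl(\alpha-3(1-\alpha)\,\mathbb E(K-1)_+\bigr)<1.$$
*There is a deterministic distribution $q$ such that, almost surely,*
$$\sup_d|m_{d,t}-\alpha tq_d|=O(t^\gamma\log t).$$

For $\mathrm{Poisson}_+(\lambda)$, the hypothesis reads $\lambda<\alpha/(3-3\alpha)$. If also $\lambda>0$, the limit satisfies $q_d\sim c\,p_d$ with $1<c<1.18$.

### 3.4. Power laws for uniform models

In the uniform model, any preference for large degrees must come from the walk.

**Theorem 3.4 (Uniform model).** *Let $(G_t)$ have law $\mathbf{RW}_{\rm U}(\alpha,P)$.*

*(i) Suppose that $\alpha<1$, that $\mathbb P(K\ge2)>0$, and that $\mathbb E[K^{\delta K}]<\infty$ for some $\delta>0$. There are constants $c,\eta,\varepsilon>0$ such that, almost surely for all large $t$,*
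$$c\,d^{-\eta}\le\bar m_{d,t}/t\le2d^{-1}\qquad\text{for all }1\le d\le t^\varepsilon .$$
*In particular, the maximum degree grows polynomially in $t$.*

*(ii) If $\alpha=1$ or $\mathbb P(K\ge2)=0$, then almost surely, for every $d$,*
$$\limsup_t\bar m_{d,t}/t\le3\exp(-\alpha\sqrt d/24).$$

The moment condition holds for bounded lengths and for $\mathrm{Poisson}_+(\lambda)$. Part (i) thus covers the Poisson model for all $\alpha<1$ and $\lambda>0$. It answers the question in [4, Section 6] affirmatively, in the sense of two-sided polynomial bounds.

The mechanism is reproduction among the neighbors of a vertex $v$. While a neighbor's degree grows from a constant to $D$, the number of walks it passes on to $v$ is of order $\sum_{d\le D}1/d$. The proof shows that enough of these walks start at vertices of small degree, which become new neighbors of $v$ and repeat the process.

### 3.5. Related work

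If the two ends of a new edge are sampled independently by degree, one obtains the extension of preferential attachment [3] studied in [2, 8], whose limit is Yule–Simon. Ostroumova, Ryabchenko and Samosvat [9] allow dependent choices, but require degree increments larger than one to have negligible probability. Condition (1) plays the same role in [4], and Proposition 3.2(ii) is a quantitative form of the result proved there. The use of stationarity to compute expected degree increments is taken from [4]. Martingale concentration of degree counts goes back to Bollobás, Riordan, Spencer and Tusnády [6].

Vázquez [11] and Saramäki and Kaski [10] argued, by mean-field calculations and simulation, that local walks can produce preferential attachment. Rigorous results exist for the random friend tree [7, 1], in which each new vertex attaches to the end of a one-step walk. Addario-Berry et al. [1] study its hubs through a submartingale that counts adjacent leaves, and Lemma 4 below serves a similar purpose. Bohman, Dubroff and Warnke [5] prove a polynomial lower bound for its degree frequencies among non-leaves. In that tree, no edge is ever added between existing vertices, and almost all vertices are leaves.

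## 4. Discussion and open questions

The walk has different effects in the two models:

- Under size-biased selection, it changes the degree distribution but never the exponent.
- Under uniform selection, it is the source of the polynomial tail.

The results leave two gaps.

*1)* Outside the cases of Proposition 3.2(ii) and Theorem 3.3, we have not proved that the frequencies of the size-biased model converge. Theorem 3.1 controls all limit points, but does not show that there is only one.

*2)* The exponents in Theorem 3.4(i) do not match, and we have not shown that an exact exponent exists. The moment condition also excludes negative binomial lengths.

## Appendix A. Proofs

### A.1. Preliminaries

Write
$$b=1-\alpha,\qquad\beta=2-\alpha,\qquad a=\rho-1=\alpha/\beta\in(0,1],$$
so that $2b/\beta=1-a$. Constants $C$ may depend on $\alpha$ and $P$, and may change from line to line. The natural filtration is $(\mathcal F_t)$, and $\Delta X_t=X_{t+1}-X_t$.

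We use Azuma's inequality in maximal form: a martingale started at zero, with increments bounded by $c_1,\dots,c_t$, exceeds $x$ in absolute value by time $t$ with probability at most $2\exp(-x^2/2\sum c_i^2)$.

The degree measure is stationary for $T$. Hence, in every graph,
$$\sum_wT^k(w,v)\le\sum_w\deg(w)T^k(w,v)=\deg(v). \tag{2}$$

**Lemma 1.** *Let $(X_t)$ be adapted with bounded increments, and let $y>-1$. If almost surely $\mathbb E[\Delta X_t\mid\mathcal F_t]\ge x-yX_t/t$ for all large $t$, then $\liminf X_t/t\ge x/(1+y)$ almost surely. The same holds with both inequalities reversed and $\limsup$ in place of $\liminf$.*

*Proof.* The martingale part $M_t$ of $X_t$ is $o(t)$ almost surely. For $x'<x$, the sequence $U_t=X_t-M_t-x't/(1+y)$ therefore satisfies $U_{t+1}\ge(1-y/t)U_t$ eventually. So $U_t\ge-O(t^{-y})=-o(t)$. For the reverse statement, consider $-X_t$. ∎

Sections A.2–A.4 concern the size-biased model. Put $\mathcal DX_t=2t\,\mathbb E[\Delta X_t\mid\mathcal F_t]$. By stationarity, $\mathcal D\deg(v)=\beta\deg(v)$. A vertex $v$ of degree $d$ therefore gains
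$$\text{two half-edges with probability }\frac{bd\,r(v)}{2t},\qquad\text{one with probability }\frac{d(\beta-2b\,r(v))}{2t}. \tag{3}$$

Let $H_{d,t}=\sum_v(\deg(v)-d)_+$. Then $H_{0,t}=2t$ and $H_{d-1,t}-H_{d,t}=\bar m_{d,t}$. Suppress the time index and set $\ell_0=0$. For $d\ge1$, (3) gives
$$\mathcal DH_d=\beta(H_d+d\bar m_d)+b(d-1)\ell_{d-1}, \tag{4}$$
$$\mathcal D\bar m_{d+1}=\beta dm_d-bd\ell_d+b(d-1)\ell_{d-1}. \tag{5}$$

If $P$ is odd, every $G_t$ is bipartite by induction, and $r\equiv0$. Thus, if $\alpha=1$ or $P$ is odd, there are no loops and $b\ell_d=0$. We call this the *loop-free case*.

### A.2. Proof of Theorem 3.1

Define
$$h_d=\frac2\alpha\prod_{j=1}^d\frac j{j+a},\qquad h^+_d=\frac2\alpha\prod_{j=1}^d\frac{j+1/2}{j+1/2+a}.$$
Then $h_d\asymp d^{-a}$, and
$$h_{d-1}-h_d=\frac{ah_d}d=\bar p_d,\qquad\frac{h_d^+}{h_d}\le\exp\Bigl(\sum_{j\ge1}\frac a{j(2j+1)}\Bigr)=e^{a(2-2\log2)}\le2^a. \tag{6}$$

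**Lemma 2.** *Almost surely, for all large $t$ and all $d\ge0$,*
$$\alpha th_d-Ct^{1/\rho}\log t\le H_{d,t}\le\alpha th_d^++Ct^{1/\rho}\log t .$$
*In the loop-free case, $h^+$ may be replaced by $h$.*

*Proof.* For $\theta\in\{0,1\}$ and $d\ge1$, let
$$(A^\theta x)_d=\beta\bigl(x_d+d(x_{d-1}-x_d)\bigr)+\theta b(d-1)(x_{d-2}-2x_{d-1}+x_d),$$
where the last term is zero for $d=1$. Since $0\le\ell_{d-1}\le m_{d-1}$, equation (4) gives $A^0H\le\mathcal DH\le A^1H$. In the loop-free case, $\mathcal DH=A^0H$.

By (6), $A^0h=2h$. Also $A^1h^+\le2h^+$, because $b\rho/\beta=(1-a^2)/2\le1/2$ and
$$\frac{(A^1h^+)_d-\beta h_d^+}{\alpha h^+_d}=\frac1{d+1/2}\Bigl(d+\frac{b\rho}\beta\cdot\frac{d-1}{d-1/2}\Bigr)\le1.$$

We bound from above three choices of an error vector $e(t)$:

- $e(t)=\alpha th-H_{\cdot,t}$, with $\theta=0$;
- $e(t)=H_{\cdot,t}-\alpha th^+$, with $\theta=1$;
- $e(t)=H_{\cdot,t}-\alpha th$, with $\theta=0$, in the loop-free case.

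Let $B_t$ agree with $I+A^\theta/2t$ in the rows $1\le d\le(1+\theta)t+1$, and vanish in all other rows. The off-diagonal entries of $A^\theta$ are nonnegative, its diagonal entries are $-(\beta-\theta b)(d-1)$, and its rows sum to $\beta$. Since $\beta\le2$ and $\beta-b=1$, the matrix $B_t$ is nonnegative. Its row sums are at most $1+1/(\rho t)$.

In the retained rows,
$$e(t+1)\le B_te(t)+\xi(t+1),$$
where $\xi$ consists of martingale differences bounded by $2$. Set $\xi=0$ in the other rows. There we have $e_d(t+1)\le Ct^{1-a}$. Indeed, $e_0=0$; for the first choice of $e$, use $h_d\le Cd^{-a}$; for the other two, $H_{d,t+1}=0$ when $d>(1+\theta)t+1$.

By induction, $e(t)\le x(t)+y(t)$, where $y(1)=0$, $y(t+1)=B_ty(t)+\xi(t+1)$, and $x$ is deterministic with $x(1)=e(1)$ and
$$\|x(t+1)\|_\infty\le\max\Bigl\{\Bigl(1+\frac1{\rho t}\Bigr)\|x(t)\|_\infty,\ Ct^{1-a}\Bigr\}.$$
Since $1-a\le1/\rho$, we get $\|x(t)\|_\infty\le Ct^{1/\rho}$.

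Each $y_d(t)$ is a sum of martingale differences, the $s$-th bounded by $C(t/s)^{1/\rho}$, and $y_d(t)=0$ for $d>2t$. The squared bounds sum to at most $Ct^{2/\rho}\log t$. Azuma's inequality, a union bound and the Borel–Cantelli lemma complete the proof. ∎

*Proof of Theorem 3.1(i).* The maximum degree is at most $d+H_{d,t}$ for every $d$. Taking $d=\lceil t^{1/\rho}\rceil$ gives the first claim.

For $d$ in the stated range and $j\le6d$, Lemma 2 and (6) give, uniformly,
$$(1-o(1))h_j\le H_{j,t}/\alpha t\le(2^a+o(1))h_j.$$
From $1+a/j\ge(1+1/j)^a$ we get $h_{6d-1}\le6^{-a}h_{d-1}$. Since $\bar m_{d,t}$ is nonincreasing in $d$, and $1-3^{-a}\ge2a/3$,
$$\frac{\bar m_{d,t}}{\alpha t}\ge\frac{H_{d-1,t}-H_{6d-1,t}}{5d\,\alpha t}\ge\bigl(1-3^{-a}-o(1)\bigr)\frac{h_{d-1}}{5d}\ge\Bigl(\frac2{15}-o(1)\Bigr)\bar p_d.$$
Similarly, $h_{\lfloor d/2\rfloor}\le e^ah_d$ and $(2e)^a-1\le(2e-1)a$, so
$$\frac{\bar m_{d,t}}{\alpha t}\le\frac{2(H_{\lfloor d/2\rfloor,t}-H_{d,t})}{d\,\alpha t}\le\bigl(4e-2+o(1)\bigr)\bar p_d.$$
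Finally, $2/15>1/8$ and $4e-2<9$. ∎

*Proof of Theorem 3.1(ii).* Write $\langle X\rangle_t=(\alpha\log t)^{-1}\sum_{s\le t}X_s/s^2$. If $X$ has bounded increments, summation by parts gives
$$\sum_{s\le t}\Delta X_s/s=\sum_{s\le t}X_s/s^2+O(1).$$
The martingale part of the left side is bounded in $L^2$, and so converges. Hence
$$\langle\mathcal DX\rangle_t-2\langle X\rangle_t\to0\quad\text{almost surely.} \tag{7}$$
We apply (7) to countably many processes, so a single null set suffices. Fix a sequence of times along which $q_{d,t}\to q_d$ for all $d$. Refine it so that all averages used below converge, and denote their limits by $\langle X\rangle$.

Since $\langle N\rangle=1$ and $\bar m_{d,t}\le2t/d$, the vector $q$ is a probability distribution, with tail $\bar q_d=\langle\bar m_d\rangle$.

*Step 1: The tail.* Put $\sigma_d=\langle H_d\rangle$ and $z_d=d\langle\ell_d\rangle\le dq_d$. Equations (4), (5) and (7) yield
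$$a\sigma_d=d\bar q_d+\tfrac{1-a}2z_{d-1},\qquad\bar q_d=\sigma_{d-1}-\sigma_d, \tag{8}$$
$$2\bar q_{d+1}=\beta dq_d-b(z_d-z_{d-1}). \tag{9}$$
As $\beta-b=1$, equation (9) implies $z_d\le dq_d\le2\bar q_{d+1}$. Equation (8) implies $\bar q_d\le a\sigma_{d-1}/d$.

The ratios $u_d=\sigma_d/h_d$ satisfy $u_0=u_1=1$. For $d\ge2$, (8) and the two preceding bounds give
$$0\le u_d-u_{d-1}=\frac{(1-a)z_{d-1}}{2d\,h_{d-1}}\le\frac{a(1-a)}{d^2}u_{d-1}.$$
Thus $u_d$ increases to
$$c=1+\frac{1-a}2\sum_{j\ge1}\frac{j\langle\ell_j\rangle}{(j+1)h_j}\le\exp\Bigl(\frac{\pi^2/6-1}4\Bigr)<1.18. \tag{10}$$
Since $z_{d-1}\le2\bar q_d$, equation (8) gives $\bar q_d\sim a\sigma_d/d\sim c\bar p_d$. It follows that $dq_d=O(d^{-\rho})$.

Now $2\bar p_{d+1}=\beta dp_d$. By (9), it remains to prove that
$$z_d-z_{d-1}=o(d^{-\rho}). \tag{11}$$

*Step 2: Return probabilities change slowly.* For an integer $M\ge1$, let $r_M(v)=\sum_{k\le M}P(k)T^k(v,v)$. Walks from $v$ on $G_t$ and $G_{t+1}$ can be coupled to agree until the latter uses the new edge. With $T$ the transition matrix of $G_t$, this gives
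$$|\Delta r_M(v)|\le\sum_{i<M}\sum_xT^i(v,x)\frac{\Delta\deg(x)}{\deg(x)}.$$
By (2) and (3), summing over the vertices of $G_t$,
$$\sum_v|\Delta r_M(v)|\le2M,\qquad2t\,\mathbb E\bigl[|\Delta r_M(v)|\bigm|\mathcal F_t\bigr]\le\beta M. \tag{12}$$

*Step 3: Proof of (11).* For $n\ge1$, define
$$z_d^{(n)}=d\Bigl\langle\sum_{v\in\mathcal V_d}r(v)^n\Bigr\rangle,\qquad\delta_n=\limsup_{d\to\infty}d^\rho\bigl|z^{(n)}_d-z^{(n)}_{d-1}\bigr|.$$
The numbers $\delta_n$ are bounded in $n$, since $0\le z_d^{(n)}\le dq_d$.

Fix $d\ge3$ and let $X=\sum_{v\in\mathcal V_d}r_M(v)^n$. By (12), $X$ has bounded increments. To compute $\mathcal DX$, first update the set $\mathcal V_d$ while keeping the old values of $r_M$. By (3), this contributes
$$-d\sum_{\mathcal V_d}(\beta-br)r_M^n+(d-1)\sum_{\mathcal V_{d-1}}(\beta-2br)r_M^n+(d-2)\sum_{\mathcal V_{d-2}}b\,r\,r_M^n.$$
Then update $r_M$. By (12), this contributes at most $n\beta M(m_d+m_{d-1}+m_{d-2})$ in absolute value.

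We also have $|r^n-r_M^n|\le n\,\mathbb P(K>M)$ and $\langle X\rangle\le q_d$. Therefore (7) implies
$$\Bigl|\beta\bigl(z^{(n)}_d-z^{(n)}_{d-1}\bigr)-b\bigl(z^{(n+1)}_d-2z^{(n+1)}_{d-1}+z^{(n+1)}_{d-2}\bigr)\Bigr|\le Cn\Bigl(\frac Md+\mathbb P(K>M)\Bigr)d^{-\rho}.$$
Letting $d\to\infty$ and then $M\to\infty$ gives $\delta_n\le(2b/\beta)\delta_{n+1}=(1-a)\delta_{n+1}$. Since $(\delta_n)$ is bounded and $a>0$, we obtain $\delta_1=0$. This is (11). ∎

### A.3. Proof of Proposition 3.2

If $P$ is odd, then $r\equiv0$, so (1) holds. Part (ii) follows from the loop-free case of Lemma 2 by taking second differences in $d$.

Suppose now that $P(k)>0$ for an even $k$. By (3),
$$\mathbb E[\Delta m_{1,t}\mid\mathcal F_t]=\alpha-\frac{\beta m_{1,t}}{2t}+\frac{b\,\ell_{1,t}}{2t}. \tag{13}$$
Lemma 1 gives $\liminf m_{1,t}/t\ge\alpha/(1+\beta/2)=\alpha p_1$.

Let $X_t$ count the leaves whose neighbor has degree two. Its increments are bounded. Attaching a new vertex to a leaf creates such a leaf. An existing one is lost only if it or its neighbor gains a half-edge, which has probability at most $3\beta/2t\le3/t$. Thus
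$$\mathbb E[\Delta X_t\mid\mathcal F_t]\ge\frac{\alpha m_{1,t}}{2t}-\frac{3X_t}t,$$
and Lemma 1 gives $\liminf X_t/t\ge\alpha^2p_1/8$.

A walk from such a leaf crosses the leaf's edge $k$ times in succession with probability $2^{-k/2}$, and then ends where it started. So $\ell_{1,t}\ge P(k)2^{-k/2}X_t$, and $\liminf\ell_{1,t}/t$ is at least a positive constant. This proves (i). If $b>0$, inserting this bound into (13) and applying Lemma 1 gives $\liminf m_{1,t}/t>\alpha p_1$. Inserting it into (10) gives $c(q)>1$. ∎

### A.4. Proof of Theorem 3.3

Represent a graph with $n$ edges, possibly disconnected, by a map $\varphi$ from the half-edges $\{1,\dots,2n\}$ to vertex labels. Half-edges $2i-1$ and $2i$ are partners and form edge $i$. The vertices are the labels in the image. The distance between two maps is the number of half-edges at which they differ, which we call *mismatched*.

**Lemma 3.** *Two graphs with $n$ edges at distance $J$ can be advanced one step so that their expected distance is at most $(1+\gamma/n)J$.*

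*Proof.* Use the same operation, the same $K$, and the same unused label for a new vertex. In both graphs, let $V$ be the vertex of one uniformly chosen half-edge. If $K\ge1$, let the walk leave through that half-edge. Couple later choices of half-edges maximally for as long as they agree. By stationarity, each half-edge chosen by either walk is marginally uniform.

Let $d_v,d'_v$ be the degrees of label $v$ in the two graphs, and let $c_v$ count the half-edges assigned to $v$ in both. Suppose both walks arrive through the same half-edge. If it is one of these $c_v$, their next choices differ with probability $1-c_v/\max(d_v,d'_v)$. If it is mismatched, bound that probability by one. The probability of first separating at a given choice is therefore at most
$$\frac1{2n}\Bigl(J+\sum_v\bigl(\max(d_v,d_v')-c_v\bigr)\Bigr)\le\frac{3J}{2n}.$$
There are $(K-1)_+$ such choices.

The first end of the new edge is mismatched with probability $J/2n$. Given that a walk is run, the probability that the walks never separate but the second end is mismatched is at most $J/2n$. The expected number of new mismatches is thus at most
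$$\frac J{2n}\bigl(1+b+3b\,\mathbb E(K-1)_+\bigr)=\frac{\gamma J}n.\qquad∎$$

Moving one half-edge changes $m_d$ by at most two. So, for graphs $g,g'$ with $s\le t$ edges at distance $J$, the processes started from them satisfy
$$\bigl|\mathbb E[m_{d,t}\mid G_s=g]-\mathbb E[m_{d,t}\mid G_s=g']\bigr|\le CJ(t/s)^\gamma, \tag{14}$$
uniformly in $d$.

Put $\mu_t=\mathbb E\,m_{d,t}$. Two outcomes of a single step are at distance at most two. By (14), the Doob martingale of $m_{d,t}$ has increments bounded by $C(t/s)^\gamma$. As $\gamma\ge1/2$, Azuma's inequality and a union bound over $d\le2t$ show that, almost surely and uniformly in $d$,
$$m_{d,t}=\mu_t+O(t^\gamma\log t).$$

To find $\mu_t$, compare $G_2$ with two disjoint edges, which are at distance at most four from it. From that initial graph, the edge counts of the two components form a Pólya urn. When there are $t$ edges in total, each count is uniform on $\{1,\dots,t-1\}$. Given the counts, each component is a copy of the original model. By (14),
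$$\mu_t=\frac2{t-1}\sum_{i<t}\mu_i+O(t^\gamma).$$

This is the classical Quicksort recurrence. The sequence $\nu_t=\sum_{i\le t}\mu_i/(t(t+1))$ satisfies $\nu_t-\nu_{t-1}=O(t^{\gamma-2})$. Hence $\nu_t=\nu_\infty+O(t^{\gamma-1})$ and $\mu_t=2\nu_\infty t+O(t^\gamma)$, uniformly in $d$. Set $q_d=2\nu_\infty/\alpha$. By Theorem 3.1(ii), $q$ is a probability distribution. ∎

### A.5. Proof of Theorem 3.4

For the uniform model, put $\mathcal LX_t=N_t\,\mathbb E[\Delta X_t\mid\mathcal F_t]$, and call $N_t$ times a conditional probability a *rate*. Each vertex receives a new leaf at rate $\alpha$ and starts a walk at rate $b$. By (2),
$$\mathcal L\deg(x)=1+b\sum_wQ(w,x)\le1+\deg(x)\le2\deg(x). \tag{15}$$

The main step is to construct a quantity that is dominated by the degree and grows at a rate proportional to itself.

**Lemma 4.** *Under the hypotheses of Theorem 3.4(i), there are constants $D\ge3$ and $C_0$, and a function $\Psi(v)$ of a graph and a vertex, such that in every graph*
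$$1\le\Psi(v)\le C_0\deg(v),\qquad\mathcal L\Psi(v)\ge\Psi(v)/D.$$
*Moreover, $\sum_v|\Delta\Psi(v)|\le C_0$ at every step, where the sum is over the vertices present before the step.*

*Proof.* Choose $k\ge2$ with $P(k)>0$. If $K$ is unbounded, choose $k$ so large that $3/(2k-3)<\delta$. Fix $v$.

*Step 1: Path weights.* A path $x_0,\dots,x_j$, with its edges specified, has weight $\prod_{i<j}1/\deg(x_i)$. This is the probability that a walk from $x_0$ follows it. Let $W_j$ be the total weight of self-avoiding paths of length $j$ ending at $v$, so $W_0=1$. For $j\ge1$ and $i\in\{1,2\}$, let $W_j^i$ be the contribution of the paths with $\deg(x_0)=i$. By (2), all these quantities are at most $\deg(v)$.

Write $X\to Y$, for two such quantities with $Y$ of length $j$, if
$$\mathcal LY\ge c_0X-(2j+1)Y,\qquad\text{where }c_0=\min\{\alpha/2,\ bP(k)/6\}.$$
We claim that, for all $n\ge0$ for which the terms are defined,
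$$W_n\to W^1_{n+1},\qquad W_n^1\to W^1_{n+1},\qquad W^1_{n+k}\to W^2_{n+1},\qquad W^2_{n+k}\to W_{n+1}. \tag{16}$$

First consider losses. In one step, a path loses at most the fraction $\sum_{i<j}\Delta\deg(x_i)/\deg(x_i)$ of its weight. By (15), the relative loss rate is at most $2j$. If $\deg(x_0)$ is constrained to be one or two, the path stops being counted when that degree changes, which occurs at rate at most three. The relative loss rate is then at most $3+2(j-1)=2j+1$.

Now consider gains. Attaching a leaf to $x_0$ extends a path by one edge and retains at least half its weight. This gives the first two relations.

For the other two, take a self-avoiding path of length $n+k$ with $\deg(x_0)=i\le2$. A walk of length $k$ follows its first $k$ edges at rate $bP(k)$ times their weight. This creates the self-avoiding path $x_0,x_k,\dots,x_{n+k}$, whose first vertex has degree $i+1$. Its weight is at least $1/6$ of the old weight of $x_k,\dots,x_{n+k}$. For a fixed walk, distinct continuations give distinct new paths. Summing proves (16).

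*Step 2: Every $W_j$ leads to $W^2_k$.* While $j\ge2k-1$, use
$$W_j\to W^1_{j+1}\to W^2_{j-k+2}\to W_{j-(2k-3)}.$$
This reduces the length because $k\ge2$. Once $j\le2k-2$, finish with
$$W_j\to W^1_{j+1}\to\dots\to W^1_{2k-1}\to W^2_k.$$
We obtain a chain $W_j=X_0\to\dots\to X_n=W_k^2$ with $n\le3j/(2k-3)+2k$. All its lengths are at most $j+2k$.

Let $R=(2j+4k+2)/c_0$ and $\Phi_j=c_0^{-1}\sum_{i=1}^nR^{i-1}X_i$. Since $\mathcal LX_i-X_i\ge c_0(X_{i-1}-RX_i)$, the sum telescopes to give
$$\mathcal L\Phi_j\ge\Phi_j+W_j-C_jW_k^2,\qquad\text{where }C_j=R^n. \tag{17}$$
The coefficients in $\Phi_j$ sum to at most $C_j$. Put $w_j=\mathbb E[2^{K+1}\mathbf 1\{K+1\ge j\}]$. Since $C_j\le C^{j+1}(j+1)^{3j/(2k-3)}$, the choice of $k$ and the moment hypothesis imply
$$\sum_j(j+2k)\,w_jC_j<\infty. \tag{18}$$

*Step 3: Neighbors of small degree.* Let $A_{uv}$ be the number of edges between $u$ and $v$. For $D\ge3$, define
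$$\Lambda=\sum_{u\ne v}A_{uv}\log_+\frac D{\deg(u)},$$
where $\log_+=\max(\log,0)$. Then $\Lambda\le DW_1$ and $\Lambda\le\deg(v)\log D$.

A walk that reaches $v$ from another vertex of degree two creates an edge contributing $\log(D/3)$ to $\Lambda$. This occurs at rate at least $bP(k)W^2_k$. The contribution of an existing edge $uv$ decreases by at most $\Delta\deg(u)/\deg(u)$. By the identity in (15), the total loss rate is at most
$$W_1+\sum_lP(l)\sum_wT^{l+1}(w,v).$$

Decompose a walk of length $n$ at successive last visits. This gives a self-avoiding path of some length $j$, and one closed walk at each of its $j+1$ vertices. There are $\binom nj$ choices for the lengths of the closed walks. The closed walks of a given length at a given vertex have total weight at most one. Therefore $\sum_wT^n(w,v)\le2^n\sum_{j\le n}W_j$, and
$$\mathcal L\Lambda\ge bP(k)\log(D/3)\,W_k^2-W_1-\sum_jw_jW_j. \tag{19}$$

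*Step 4: The function $\Psi$.* By (18), we can choose $D$ such that $bP(k)\log(D/3)\ge2\sum_jw_jC_j$. Set
$$\Psi=1+\Lambda+2\sum_jw_j\Phi_j.$$
Then $1\le\Psi\le C\deg(v)$. Since $w_0,w_1\ge2$, inequalities (17) and (19) give
$$\mathcal L\Psi\ge2+W_1+2\sum_jw_j\Phi_j\ge\Psi/D.$$

It remains to sum the increments over $v$. By (2), the paths of length $j$ that visit $x$ at a specified position have total weight at most $\deg(x)$, summed over all endpoints. One step therefore reduces the weights of old paths by at most $2j$ in total. By (2) in the new graph, the paths using the new edge have total weight at most $2j$. Changes in the constraint on $\deg(x_0)$ affect total weight at most four.

Each quantity $Y$ of length $j$ thus satisfies $\sum_v|\Delta Y|\le4j+4$. Similarly, $\sum_v|\Delta\Lambda|\le2+2\log D$. Now (18) bounds $\sum_v|\Delta\Psi(v)|$ by a constant. ∎

*Proof of Theorem 3.4(i).* The upper bound holds because the degrees sum to $2t$. For the lower bound, let $C_0$ be the constant in the statement of Lemma 4, and put
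$$\kappa=\frac1{2D},\qquad u=\bigl\lfloor t\,(12C_0d)^{-1/\kappa}\bigr\rfloor.$$
Choose $\varepsilon>0$ so small that, for all large $t$ and all $d\le t^\varepsilon$,
$$u\ge t(u/t)^{1+4/\alpha}\ge t^{2/3}. \tag{20}$$

Let $\mathcal U$ be the set of vertices of $G_{2u}$ not in $G_u$. Almost surely for all large $t$, we have $|\mathcal U|\ge\alpha u/2$ and $N_s\ge\alpha s/2$ for all $s\ge u$. The two martingales used below have uniformly bounded increments. By Azuma's inequality and the Borel–Cantelli lemma, almost surely for all large $t$ and all $d\le t^\varepsilon$, both stay below $C\sqrt{t\log t}$ in absolute value up to time $t$.

First let $Z_s=\sum_{v\in\mathcal U}\Psi(v)$, evaluated in $G_s$ for $s\ge2u$. Since $N_s\le2s$, Lemma 4 shows that $Z_s/\prod_{i=2u}^{s-1}(1+\kappa/i)$ is a submartingale whose martingale part has bounded increments. The product is at least $(s/2u)^\kappa$. Hence
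$$Z_t\ge(t/2u)^\kappa\bigl(|\mathcal U|-C\sqrt{t\log t}\bigr)\ge3C_0d\,|\mathcal U|.$$
The vertices of $\mathcal U$ therefore have average degree at least $3d$ in $G_t$.

Next let $Y_s=\sum_v(\deg(v)-d-1)_+$, summed over the vertices of $\mathcal U$ present in $G_s$, for $s\ge u$. Then $Y_u=0$, and we have just shown that $Y_t\ge|\mathcal U|\ge\alpha u/2$. Only vertices of degree at least $d$ can contribute to $\Delta Y_s$. By (15), for $u\le s<t$,
$$\mathbb E[\Delta Y_s\mid\mathcal F_s]\le\frac2{N_s}\bigl(Y_s+(d+1)\bar m_{d,s}\bigr)\le\frac4{\alpha s}\bigl(Y_s+2d\,\bar m_{d,t}\bigr).$$
Applying Gronwall's inequality pathwise to the Doob decomposition of $Y$ gives
$$\alpha u/2\le Y_t\le C(t/u)^{4/\alpha}\bigl(d\,\bar m_{d,t}+\sqrt{t\log t}\bigr).$$
By (20), the square root is negligible. Thus $\bar m_{d,t}\ge c\,td^{-\eta}$, with $\eta=1+(1+4/\alpha)/\kappa$. ∎

*Proof of Theorem 3.4(ii).* Let $n(v)\ge1$ be the number of distinct neighbors of $v$, other than $v$ itself. Under either hypothesis, $n(v)$ increases only when $v$ receives a leaf, and (15) gives $\mathcal L\deg(v)\le n(v)+2$.

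Put $x(v)=\sqrt{n(v)^2+\deg(v)}$. Then
$$0\le\Delta x(v)\le\Delta n(v)+\frac{\Delta\deg(v)}{2n(v)}\le2,\qquad\mathcal Lx(v)\le3.$$
Let $\zeta=\alpha/24$, fix $d$, and set $F_t=\sum_v\exp(\zeta\min\{x(v),\sqrt d\})$. This process has bounded increments. Using $e^y-1\le2y$ on $[0,1]$, we get, almost surely for all large $t$,
$$\mathbb E[\Delta F_t\mid\mathcal F_t]\le e^{\zeta\sqrt2}+\frac{6\zeta F_t}{N_t}\le\frac32+\frac{F_t}{2t}.$$
Lemma 1 gives $\limsup F_t/t\le3$. The claim follows from $F_t\ge e^{\zeta\sqrt d}\,\bar m_{d,t}$. ∎
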